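\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exponentially many robust stable states from a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory should hold many states and recover each one from a noisy cue. Chaudhuri and Fiete showed that a Hopfield network can have exponentially many stable states while correcting a linear number of errors. Their argument uses a hidden layer to simulate the decoder of an expander code. We give a short, self-contained proof with no hidden layer and no simulation. The energy is a sum of squares that prescribes how many neurons are active in each of a collection of small random groups. Capacity follows from the pigeonhole principle, and error correction from a union bound and one identity. The conclusion is also stronger: the information rate can be any constant below one, the errors may fall on any neurons, and the update order is arbitrary. A second short argument recovers the original quantitative bounds for general constraints on a prescribed expander.
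\end{abstract}

\section*{Introduction}

A Hopfield network \cite{Hopfield} is a set of binary neurons joined by symmetric pairwise weights. The neurons update one at a time and never raise a quadratic energy, so a corrupted memory is repaired if it lies in the basin of the right minimum. A family of networks with $N$ neurons has \emph{high capacity} if it stores $2^{\alpha N}$ stable states, for a fixed information rate $\alpha>0$. It is \emph{robust} if each of these states is recovered after $\beta N$ errors, for a fixed $\beta>0$.

The two properties are hard to obtain together. Only $O(N)$ random patterns can be stored \cite{McEliece,Gardner}. Networks with structured patterns store $2^{\Theta(\sqrt N)}$ states \cite{Hillar} or $2^{\Theta(N/\log N)}$ states \cite{FST} and tolerate random errors, but their rates tend to zero. Positive rates are available with higher-order interactions \cite{Demircigil,Placke}, or with a purpose-built decoder in place of the Hopfield rule \cite{Kumar,Mazumdar}.

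Chaudhuri and Fiete \cite{CF17,CF19} obtained both properties with pairwise weights and ordinary dynamics. Their proof has four stages. They quote an expansion theorem for random graphs \cite{Luby} and extend the analysis of the Sipser--Spielman bit-flipping decoder \cite{SS}. They then realize each constraint by a competitive subnetwork, with one hidden neuron for every pattern that the constraint permits. Finally, they argue that the hidden neurons wander among states of equal energy quickly enough for the slower input neurons to carry out the decoder.

Here we choose constraints that need no subnetwork. Instead of fixing the parity of a group of neurons, we fix its sum. The squared violation of such a constraint is already a Hopfield energy, and its descent can be analyzed directly.

\section*{Results}

\subsection*{An exponential-capacity robust network with no hidden layer}

Fix an integer $D\ge2$. Put the $N$ neurons in a uniformly random order and cut the list into $\lceil N/D\rceil$ consecutive \emph{groups} of size $D$, the last possibly smaller. Do this five times independently, so that each neuron lies in five groups. Let $A$ be the incidence matrix, with one row per group and one column per neuron. For a state $x\in\{0,1\}^N$, the vector $Ax$ lists the number of active neurons in each group. Given an integer vector $c$ of target counts, the network descends
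\begin{equation}
Q(x)=\|Ax-c\|^2 .
\label{eq:Q}
\end{equation}
Its memories are the binary solutions of $Ay=c$.

\begin{theorem}\label{thm:main}
For every $0<\alpha<1$ there are $\beta>0$ and an integer $D$ such that, for all large $N$, some Hopfield network with $N$ neurons in total has the following properties.
\begin{enumerate}
\item[(a)] Each neuron has at most $5D$ connections, with weights in $\{-1,\dots,-5\}$.
\item[(b)] The energy has at least $2^{\alpha N}$ global minima, and all are stable states.
\item[(c)] From any state that differs from a global minimum $y$ in $s\le\beta N$ neurons, the network reaches $y$ after at most $5Ds$ flips. This holds for every update order that visits each neuron infinitely often.
\end{enumerate}
\end{theorem}

This contains the main theorem of \cite{CF17}, the existence of sparse networks with both high capacity and robustness. By (c), $y$ is the unique memory nearest to the cue, since one trajectory cannot end at two stable states. Independent errors at any fixed rate below $\beta$ are corrected with probability tending to one.

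\subsection*{Credit assignment by summing over the errors}

The full proof is in Methods. Its central step shows that a state near a memory cannot be a local minimum. Let $S$ be the set of neurons at which $x$ differs from the memory, and let $\Delta_i$ be the change in $Q$ when neuron $i$ alone flips. Expanding the square gives
\begin{equation}
\sum_{i\in S}\Delta_i=5|S|-2Q(x).
\label{eq:sum}
\end{equation}
A group containing exactly one error contributes $1$ to $Q(x)$. For random groups and small nonempty $S$, there are more than $\frac52|S|$ such groups. The sum is then negative, so some neuron can lower the energy. The same lower bound on $Q$ keeps the state from drifting away from the memory.

\subsection*{General constraints on a prescribed expander}

Chaudhuri and Fiete also give quantitative bounds when the graph and the constraints are specified in advance. Theorem~\ref{thm:main} does not depend on this version, but it too can be proved without simulating a decoder.

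Take a bipartite graph with $N$ inputs, of degrees between $z^{\min}\ge1$ and $z^{\max}$, and $N_C=\hat zN$ constraints, of degrees $1\le z_C^{(j)}\le z_C^{\max}$. Let $\delta(S)$ be the number of edges leaving a set $S$ of inputs. The graph is a $(\gamma,1-\epsilon)$ \emph{expander} if every $S$ with $|S|\le\gamma N$ has at least $(1-\epsilon)\delta(S)$ neighbors. As in \cite{CF17}, we treat this cutoff $\gamma N$ as an integer.

Constraint $j$ sees the restriction $x^j$ of $x$ to its inputs. It permits a set $P_j$ of $2^{z_C^{(j)}-r^{(j)}}$ patterns, any two of which are at Hamming distance $d\ge2$. An input $y$ is \emph{permitted} if $y^j\in P_j$ for all $j$. Give constraint $j$ a node of hidden neurons $h_{jp}$, one for each $p\in P_j$, and let $k_j$ be the number that are active. The energy is $E=\sum_jE_j$, where
\begin{equation}
E_j=1+\sum_{p\in P_j}h_{jp}\bigl(d(x^j,p)-1\bigr)+\lambda_j\frac{(k_j-1)(k_j-2)}2 .
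\label{eq:hidden}
\end{equation}
Since $d(x^j,p)$ is affine in $x$, this defines a Hopfield network. It has weights $\pm1$ between the layers and inhibition $\lambda_j$ within node $j$.

We may always take $\lambda_j=0$. We also allow any integer $\lambda_j\ge0$ when $P_j$ is \emph{maximal}, meaning that every pattern is within one flip of $P_j$, as it is for a parity check. The choice $\lambda_j=z_C^{(j)}-1$ gives exactly the weights and biases of \cite{CF17}.

\begin{theorem}\label{thm:general}
Let the graph be a $(\gamma,1-\epsilon)$ expander with $0\le\epsilon<1/4$. Let $N_{net}$ be the total number of neurons, let $M=2^{z_C^{\max}-1}$, and let $\langle r\rangle$ be the mean of the $r^{(j)}$.
\begin{enumerate}
\item[(a)] Each permitted input extends to a unique state of energy zero, which is stable. If the $P_j$ are drawn independently, with all patterns equally likely to belong to $P_j$, the mean number of these states is $2^{(1-\langle r\rangle\hat z)N}$. Even-parity checks give at least this many. When $\langle r\rangle\hat z<1$, this number is at least
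\[
2^{\alpha N_{net}},\qquad\text{where}\quad\alpha=\frac{1-\langle r\rangle\hat z}{1+M\hat z}.
\]
\item[(b)] Let the input differ from a permitted $y$ in $s<\beta N$ places, where
\[
\beta=\gamma(1-2\epsilon)\,z^{\min}/z^{\max}.
\]
From any hidden state, clamp the input until the hidden layer reaches its least energy, and then release it. Under random updates, the network reaches the stable state of $y$ with probability one. For bounded degrees, this takes $O(s)$ sweeps after release, in expectation.
\end{enumerate}
\end{theorem}

Part (a) is Eqs.~2 and 3 of \cite{CF17}. Part (b) is their Eq.~4 when the input degrees are equal. For unequal degrees it exceeds the radius $\frac12\gamma Nz^{\min}/z^{\max}$ derived in their Supplementary Section~6. The proof is in the Supplementary Information below.

\section*{Discussion}

The proof of Theorem~\ref{thm:main} removes the constraint subnetworks, the initial clamping, the random walk among states of equal energy, and the separation of time scales. It also quotes no expansion theorem. With the hidden layer gone, every neuron carries information, which is why the rate can approach one.

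The ingredients have precedents. Counting constraints that see exactly one error, and confining the trajectory behind an energy barrier, come from Sipser and Spielman \cite{SS} and are used in \cite{CF17}. The random groups are Gallager's ensemble \cite{Gallager}, and the union bound for expansion is standard \cite{HLW}. Hopfield and Tank used squared penalties on sums of neurons \cite{HT}. Sun summed single-flip conditions over an error set in analyzing least-squares detectors for multiuser communication \cite{Sun}. The closest memories are those of Kumar, Salavati and Shokrollahi \cite{Kumar}, who store and count integer solutions of linear equations on an expander, and of Mazumdar and Rawat \cite{Mazumdar}, who also treat binary solutions. Both recall patterns with a separate decoding algorithm. The point added here is that for binary solutions the Hopfield rule on Eq.~\eqref{eq:Q} is itself a decoder with linear radius.

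The constant $\beta$ in Theorem~\ref{thm:main} is very small, and we have not optimized it. On a given graph, the radius we prove is smaller than that of the parity network of \cite{CF17} by a factor of at most $2D$. That network, however, has about $5\cdot2^{D-1}/D$ times as many neurons. In both constructions the memories are structured patterns. We do not treat the extensions in \cite{CF17} to noisy updates, weaker constraints, learning and pattern labeling.

\section*{Methods}

\subsection*{Hopfield networks}

A network is given by a symmetric matrix $W$ with zero diagonal and a bias vector $b$. Its energy on $\{0,1\}^N$ is $E(x)=-\frac12x^TWx-b^Tx$, and the \emph{field} on neuron $i$ is $(Wx+b)_i$. When updated, a neuron turns on if its field is positive, turns off if it is negative, and tosses a fair coin if it is zero. Thus it always makes a flip that lowers $E$ and never makes one that raises $E$. A state is \emph{stable} if every single flip raises $E$. Under \emph{random updates}, each step picks a neuron uniformly at random. A \emph{sweep} is as many steps as there are neurons.

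The next three subsections prove Theorem~\ref{thm:main}.

\subsection*{Sum-of-squares networks: construction and capacity}

Let $a_i$ be the $i$th column of $A$, so that $\|a_i\|^2=5$. Set
\[
W_{ik}=-a_i\cdot a_k\quad(i\ne k),\qquad b_i=a_i\cdot c-\tfrac52 .
\]
These weights satisfy (a). Since $x_i^2=x_i$, we have $Q=2E+\|c\|^2$. Every field is an integer plus $\frac12$, so there are no ties, and each flip that the network makes lowers the integer $Q$ by at least $1$.

Choose $D$ so that $5\log_2(D+1)/D<1-\alpha$. Each entry of $Ax$ lies in $\{0,\dots,D\}$. By the pigeonhole principle, for large $N$ there is a $c$ for which $Ay=c$ has at least
\[
2^N\big/(D+1)^{5\lceil N/D\rceil}\ \ge\ 2^{\alpha N}
\]
binary solutions. These are the global minima of $Q$. They are stable, because any flip raises $Q$ from $0$ to $5$. This proves (b).

\subsection*{Sum-of-squares networks: expansion}

Let $u(S)$ be the number of groups that contain exactly one member of $S$.

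\begin{lemma}\label{lem:exp}
Let $\gamma=300^{-4}D^{-5}$. With probability tending to one as $N\to\infty$, every set $S$ with $1\le|S|\le\gamma N$ has $u(S)>\frac52|S|$.
\end{lemma}

\begin{proof}
Fix $S$ of size $m\le\gamma N$. Reveal the positions of its members in the five orders one at a time, in $5m$ steps. Call a step a \emph{collision} if the member lands in a group that already holds another. If $t<m$ members have been placed in the current order, the conditional probability of a collision is at most $(tD-t)/(N-t)\le mD/N<1$.

A collision lowers the number of singly occupied groups by at most one, and every other step raises it by one. So $u(S)\le5m/2$ requires at least $5m/4$ collisions. There are at most $2^{5m}$ choices for the set of colliding steps, and at most $(3N/m)^m$ choices of $S$. The probability that some set of size $m$ fails is therefore at most
\[
\Bigl(\frac{3N}m\Bigr)^m2^{5m}\Bigl(\frac{mD}N\Bigr)^{5m/4}
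=\Bigl(96\,D^{5/4}(m/N)^{1/4}\Bigr)^m .
\]
This is at most $3^{-m}$, and it tends to zero for each fixed $m$. Hence its sum over $1\le m\le\gamma N$ tends to zero.
\end{proof}

\subsection*{Sum-of-squares networks: error correction}

Take groups that satisfy Lemma~\ref{lem:exp}, and put $\beta=\gamma/(2D)$. Fix a memory $y$. For a state $x$, let $e=x-y\in\{-1,0,1\}^N$ and let $S$ be the support of $e$. Then $Q(x)=\|Ae\|^2$. A group with one error contributes exactly $1$ to this sum. A group with $t$ errors contributes at most $t^2\le Dt$. Hence
\begin{equation}
\tfrac52|S|<Q(x)\le5D|S|\qquad\text{whenever }1\le|S|\le\gamma N.
\label{eq:sandwich}
\end{equation}
Start with $s$ errors, where $1\le s\le\beta N$.

\emph{The state stays near $y$.} Initially $Q\le5Ds$, and $Q$ never increases. Since $2Ds\le\gamma N$, Eq.~\eqref{eq:sandwich} shows that every state with exactly $2Ds$ errors has $Q>5Ds$. Each flip changes $|S|$ by one, so $|S|<2Ds\le\gamma N$ at all times.

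\emph{The state can stop only at $y$.} Flipping $i\in S$ replaces $Ae$ by $Ae-e_ia_i$, which changes $Q$ by $\Delta_i=5-2e_i\,a_i\cdot Ae$. Summing over $S$ and using $\sum_{i\in S}e_ia_i=Ae$ gives Eq.~\eqref{eq:sum}. If $S$ is nonempty, that sum is negative by Eq.~\eqref{eq:sandwich}, so some $\Delta_i<0$. This neuron flips at its next update unless another neuron flips first.

Thus flips continue until $x=y$. Each lowers $Q$ by at least $1$, so there are at most $5Ds$ of them. This proves (c) and completes the proof of Theorem~\ref{thm:main}.\qed

\begin{thebibliography}{99}\small

\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79, 2554--2558 (1982).

\bibitem{McEliece} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich and S.~S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inf. Theory} 33, 461--482 (1987).

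\bibitem{Gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21, 257--270 (1988).

\bibitem{Hillar} C.~J. Hillar and N.~M. Tran. Robust exponential memory in Hopfield networks. \emph{J. Math. Neurosci.} 8, 1 (2018).

\bibitem{FST} I. Fiete, D.~J. Schwab and N.~M. Tran. A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. arXiv:1407.6029 (2014).

\bibitem{Demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.} 168, 288--299 (2017).

\bibitem{Placke} B. Placke, G.~M. Sommers, N.~P. Breuckmann, T. Rakovszky and V. Khemani. Expansion creates spin-glass order in finite-connectivity models: a rigorous and intuitive approach from the theory of LDPC codes. arXiv:2507.13342 (2025).

\bibitem{Kumar} K.~R. Kumar, A.~H. Salavati and A. Shokrollahi. Exponential pattern retrieval capacity with non-binary associative memory. \emph{IEEE Information Theory Workshop}, 80--84 (2011).

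\bibitem{Mazumdar} A. Mazumdar and A.~S. Rawat. Associative memory using dictionary learning and expander decoding. \emph{Proc. AAAI} (2017). arXiv:1611.09621.

\bibitem{CF17} R. Chaudhuri and I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019 (2017).

\bibitem{CF19} R. Chaudhuri and I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. \emph{Advances in Neural Information Processing Systems} 32 (2019).

\bibitem{Luby} M.~G. Luby, M. Mitzenmacher, M.~A. Shokrollahi and D.~A. Spielman. Improved low-density parity-check codes using irregular graphs. \emph{IEEE Trans. Inf. Theory} 47, 585--598 (2001).

\bibitem{SS} M. Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory} 42, 1710--1722 (1996).

\bibitem{Gallager} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press (1963).

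\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 439--561 (2006).

\bibitem{HT} J.~J. Hopfield and D.~W. Tank. ``Neural'' computation of decisions in optimization problems. \emph{Biol. Cybern.} 52, 141--152 (1985).

\bibitem{Sun} Y. Sun. A family of likelihood ascent search multiuser detectors: an upper bound of bit error rate and a lower bound of asymptotic multiuser efficiency. arXiv:0711.3869 (2007).

\end{thebibliography}

\bigskip
\begin{center}
\textbf{\Large Supplementary Information}
\end{center}

These sections prove Theorem~\ref{thm:general}. The counting follows \cite{SS,CF17}. In place of a comparison of time scales, we exhibit one short sequence of flips that lowers the energy. Call a flip \emph{legal} if it does not raise the energy. Under random updates, every finite sequence of legal flips has positive probability.

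\section{A single constraint node}

\begin{lemma}\label{lem:node}
Fix the input $x$.
\begin{enumerate}
\item[(i)] Legal flips can bring node $j$ to a state with at most one active neuron.
\item[(ii)] If $q$ is a pattern of $P_j$ nearest to $x^j$, and $d(x^j,q)\le1$, they can bring it to the state in which only $q$ is active. In that state $E_j=d(x^j,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $k$ other neurons of the node are active, the field on neuron $p$ is
\[
1-d(x^j,p)+\lambda_j(1-k).
\]
So any $p\ne x^j$ may turn off while another neuron is on, which gives (i). After that the field on $q$ is nonnegative, so $q$ may turn on. Any other active pattern differs from $x^j$, because $q$ is nearest, so it may turn off.
\end{proof}

Let $V(x)$ count the constraints with $x^j\notin P_j$. The only term of Eq.~\eqref{eq:hidden} that can be negative is the one with $p=x^j$, and it is at least $-1$. Hence $E_j\ge0$ always, $E_j\ge1$ at a violated constraint, and $E\ge V(x)$.

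With the input clamped, no $E_j$ increases, and each reaches its lower bound with probability one. If $\lambda_j=0$, one update of each neuron in the node suffices. If $P_j$ is maximal, Lemma~\ref{lem:node}(ii) applies from every state of the node. So $E=V(x)$ when the input is released.

\section{General constraints: capacity}

Permitted patterns are at least two flips apart. So $E_j=0$ exactly when $x^j\in P_j$ and the neuron for $x^j$ is the only active one in its node. No two states of energy zero differ by a single flip, so all of them are stable.

For random $P_j$, each input is permitted with probability $\prod_j2^{-r^{(j)}}=2^{-\langle r\rangle\hat zN}$, which gives the stated mean. Even-parity checks have $r^{(j)}=1$. They are $N_C$ homogeneous linear equations modulo $2$, and so have at least $2^{N-N_C}$ solutions. Finally, deleting one coordinate is injective on $P_j$, so $|P_j|\le M$ and $N_{net}\le(1+M\hat z)N$. This proves (a).

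\section{General constraints: error correction}

Let $S$ be the set of inputs that differ from $y$. Call a constraint \emph{unique} if it is adjacent to exactly one member of $S$, and let $u(S)$ count these constraints. Every other neighbor of $S$ receives at least two of its edges. For $|S|\le\gamma N$, expansion therefore gives
\[
u(S)\ge2(1-\epsilon)\delta(S)-\delta(S)=(1-2\epsilon)\delta(S).
\]
At a unique constraint $d(x^j,y^j)=1$. So the constraint is violated, and $y^j$ is a nearest permitted pattern. In particular, every state with $|S|=\gamma N$ has $E\ge(1-2\epsilon)z^{\min}\gamma N$. At release, $E=V(x)\le z^{\max}s$, which is smaller. Thus $|S|<\gamma N$ at all times.

Suppose that $S$ is nonempty. Since $u(S)>\delta(S)/2$, some $i\in S$ has more unique constraints than other constraints. By Lemma~\ref{lem:node}, legal flips can leave only $y^j$ active at each of its unique constraints, and at most one neuron active at each of the others. Flipping $i$ now lowers $E_j$ by $1$ at the former and raises it by at most $1$ at the latter, so it lowers $E$. If instead $S$ is empty and some $E_j>0$, Lemma~\ref{lem:node}(ii) lowers that $E_j$ to zero.

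So from every reachable state other than the stable state of $y$, some legal sequence lowers the integer $E$. The state space is finite, so the network reaches that stable state with probability one.

For bounded degrees, each such sequence has bounded length. It depends only on the neurons in the constraint nodes involved and on their inputs, which form a set of bounded size. With probability bounded away from zero, the next updates in this set carry out exactly this sequence, within a bounded number of sweeps. At most $z^{\max}s$ decreases are needed, so the expected number of sweeps is $O(s)$. This proves (b).\qed

\end{document}
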